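**Highlights**

Claude

*Autonomous unpublished manuscript*

- A mix of Expected Shortfall engines is, in general, not the Expected Shortfall of any return law.
- The worst-case cost of replacing $M$ engines by $K$ arbitrary laws is computed exactly.
- Two historical windows in general position already cost a factor of about two.
- For long-only portfolios with bounded returns, keeping the $K$ heaviest engines is asymptotically minimax.

# When Is a Mix of Expected Shortfall Engines an Expected Shortfall?

**Abstract**

We ask how closely a weighted average of $M$ portfolio Expected Shortfall (ES) functions can be reproduced by one joint return law, or by a mix of $K<M$ freely chosen laws. For long–short portfolios at tail probability $p\le 1/3$, the worst-case multiplicative error in risk net of the mean is exactly

$$\min\left\{\frac{r(1-p)}{\mathrm{ES}(\mathrm{Bin}(r,p))-rp},\ \frac1p\right\},\qquad r=\lceil M/K\rceil .$$

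The value is $2$ for two engines. We also find the exact error for individual libraries of historical windows in general position. The optimal replacement either sums independent draws from the engines or reproduces their mean semideviation. The lower bound applies Tverberg's theorem to the Value-at-Risk thresholds of the replacement. On the long-only simplex, every finite-scenario mix is an ES if the replacement may have arbitrarily large returns. Under any fixed return bound, however, keeping the $K$ heaviest engines is minimax as $p\to0$.

*Keywords:* Expected Shortfall, model aggregation, risk engines, zonoid trimmed regions, Tverberg's theorem

## 1. Introduction

A desk that averages the ES of a current window and a stressed window obtains a coherent risk function. It may then be asked for the scenarios behind that function, for example to feed a system that accepts only one model. The same question arises in the rule of Fan (2026), which forms mixes $f_q=\sum_m q_mf_m$ of ES engines and audits them against the ES function of a deployment law. That paper notes that $f_q$ need not be the ES of a mixture distribution. It does not ask whether $f_q$ is the ES of *any* distribution, even approximately. If it is not, the mix fails a sufficiently tight audit whatever the market does. We answer this question with sharp constants, for any number of replacement laws.

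*One portfolio at a time.* For a single loss variable there is no obstruction, because averaging quantile functions averages ES (see, e.g., Righi and Targino, 2026). The mixture distribution gives an upper bound (Pertaia and Uryasev, 2019; Tselishchev, 2019). Averages of ES are studied as risk measures by Wang and Ziegel (2021), and as forecasts by Taylor (2020) and Wu et al. (2026).

*All portfolios at once.* Quantile averages taken in different directions need not be projections of one joint law (Bonneel et al., 2015; Kitagawa and Takatsu, 2023). This does not settle our question, which requires matching only one tail mean in each direction. The extra freedom matters: every mix of Gaussian and Student-$t$ engines is exactly an ES (Remark 2.1).

### 1.1. Contributions

1. *Two compression rules.* We give explicit replacements whose errors do not depend on the number of assets (Propositions 2.1 and 2.2).
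2. *Exact distortion.* In the worst case, no $K$ integrable laws beat the better of these rules. The same holds library by library for historical windows in general position whose tails contain a whole number of scenarios (Theorem 3.1 and Corollary 3.2).
3. *Long-only portfolios.* We determine the limiting minimax error in Fan's decision discrepancy under bounded returns (Theorem 3.3). For some libraries, a tight audit can therefore accept only nearly pure engines (Corollary 3.4).

### 1.2. Positioning

An ES function is the support function of a zonoid trimmed region (Koshevoy and Mosler, 1997). Equivalently, that region is the metronoid of a measure of mass $1/p$ (Huang and Slomka, 2019; Molchanov and Turin, 2021). A mix of engines corresponds to a Minkowski combination of these bodies, so our results measure how far the class is from being closed under Minkowski addition. To our knowledge this quantity has not been studied before.

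Table I: Neighboring results.

| Work | Object | Conclusion |
|---|---|---|
| Pertaia and Uryasev (2019) | One loss, mixture law | One-sided inequality |
| Bonneel et al. (2015) | All quantiles of all projections | Averages can be inconsistent |
| Huang and Slomka (2019) | General convex body, one measure | Dimension-dependent upper bound |
| This paper | Mix of $M$ engines, any $K$ laws | Matching dimension-free bounds |

*Closest work.* Huang and Slomka (2019, Theorem 1.3) approximate any centered convex body in $\mathbb R^n$ within a factor $D\in(1,n]$ using mass $\exp(1+(n-1)/(D-1))$. At a fixed tail probability, that factor grows linearly in $n$. Their Proposition 2.7 realizes zonoids as metronoids, and we use that device in Section 2.3. Our upper bounds otherwise rest on standard convexity arguments. The main new content is the lower bounds.

## 2. Problem setting and two compression rules

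This section defines the distortion and gives two ways to compress a library. Section 3 shows that they cannot be improved.

### 2.1. Engines, mixes and distortion

Fix $p=1-\alpha\in(0,1/3]$. For an integrable loss $X$, the Rockafellar–Uryasev (2002) formula and its dual are

$$\mathrm{ES}(X)=\min_{\zeta\in\mathbb R}\Big\{\zeta+\tfrac1p\mathbb E(X-\zeta)_+\Big\}=\max\big\{\mathbb E[\phi X]:0\le\phi\le 1/p,\ \mathbb E\phi=1\big\}. \tag{2.1}$$

ES is sublinear, monotone and cash-additive. For any conditioning variable $\xi$,

$$\mathrm{ES}(\mathbb E[X\mid\xi])\le \mathrm{ES}(X),\qquad \mathbb E[\mathrm{ES}(X\mid\xi)]\le \mathrm{ES}(X), \tag{2.2}$$

where $\mathrm{ES}(X\mid\xi)$ is the ES of the conditional law. The first inequality is Jensen's. The second follows by using the same $\zeta$ for every value of $\xi$. Taking $\zeta=0$, and using $\mathbb E\phi^2\le1/p$, we also get

$$\mathrm{ES}(X)\le \mathbb EX_+/p,\qquad \mathrm{ES}(X)\le\|X\|_2/\sqrt p. \tag{2.3}$$

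An *engine* is an integrable vector $L_m\in\mathbb R^n$ of asset losses, that is, negated returns. Its risk function is $f_m(x)=\mathrm{ES}(x^\top L_m)$. For $q$ in the simplex $\Delta_M$, the *mix* is $f_q=\sum_mq_mf_m$.

Let $\mathcal F_K$ be the set of all mixes of $K$ arbitrary engines. After absorbing the weights into the losses, its members are

$$g(x)=\sum_{i=1}^K\mathrm{ES}(x^\top Y^i). \tag{2.4}$$

This class is closed under positive scaling and under adding linear functions. We therefore measure risk net of the mean, as in Rockafellar et al. (2006):

$$X_m(x)=q_m\,x^\top(L_m-\mathbb EL_m),\qquad \bar f_q(x)=\sum_m\mathrm{ES}(X_m(x))\ge0 .$$

**Definition 2.1 (Distortion).** $D_K(f_q)$ is the infimum of all $D\ge1$ for which some $g\in\mathcal F_K$ satisfies $\bar f_q/D\le g\le\bar f_q$ on $\mathbb R^n$.

In particular, $D_1(f_q)>1$ implies that $f_q$ is not the ES function of any law. Throughout, $1\le K<M$ and

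$$r=\lceil M/K\rceil,\qquad \sigma_r(s)=\mathrm{ES}(\mathrm{Bin}(r,s))-rs,\qquad \kappa_r(s)=\frac{r(1-s)}{\sigma_r(s)}. \tag{2.5}$$

We also use the decision discrepancy of Fan (2026),

$$d_{\mathcal X}(f,g)=\sup_{\mathcal X}(f-g)-\inf_{\mathcal X}(f-g).$$

### 2.2. The convolution rule

Split the engines into $K$ groups of size at most $r$. Replace each group by the sum of *independent* copies of its vectors $q_m(L_m-\mathbb EL_m)$.

**Proposition 2.1 (Convolution bound).** *Every mix satisfies $D_K(f_q)\le\kappa_r(p)$. If each engine has $N$ equally likely scenarios, with $2\le N\le1/p$, then $D_K(f_q)\le\kappa_r(1/N)$.*

*Proof.* Let $s=p$ in the first case and $s=1/N$ in the second. Fix $x$ and a group, and pad the group with zeros to obtain independent centered losses $X_1,\dots,X_r$. Put $y_m=\mathrm{ES}(X_m)\ge0$. Subadditivity gives $\mathrm{ES}(\sum X_m)\le\sum y_m$.

After independent randomization at atoms, each $X_m$ has an upper-tail event of probability $s$ on which its mean is $y_m$. The indicators $B_m$ of these events are independent, and

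$$\mathbb E[X_m\mid B_1,\dots,B_r]=y_m\frac{B_m-s}{1-s}.$$

The map $y\mapsto\mathrm{ES}(\sum y_m(B_m-s))$ is convex and symmetric. It therefore does not increase when every $y_m$ is replaced by the average of the $y_m$. With (2.2), this gives

$$\mathrm{ES}\Big(\sum X_m\Big)\ge\frac{\sigma_r(s)}{r(1-s)}\sum y_m .$$

Sum over the groups. ∎

### 2.3. The semideviation rule

The second rule uses a single law. With probability $1-2p$, output $0$. Otherwise draw $m$ from $q$ and output $\pm\frac12(L_m-\mathbb EL_m)$ with a fair sign. Every portfolio loss is then symmetric, and it is positive with probability at most $p$. Hence $\zeta=0$ is optimal in (2.1), and the ES function of this law is

$$g(x)=\sum_m\mathbb E\,X_m(x)_+ . \tag{2.6}$$

**Proposition 2.2 (Semideviation bound).** *Every mix satisfies $D_K(f_q)\le1/p$. If each engine has $N\ge2$ equally likely scenarios, then $D_K(f_q)\le(N-1)/(Ns)$, where $s=\max\{p,1/N\}$.*

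*Proof.* In the general case take $\rho=1$ and $s=p$. In the finite case take $\rho=1-1/N$. Let $X=X_m(x)$ be nonzero and put $\pi=\mathbb P(X>0)$. Since $X$ is centered, $\max\{\pi,1-\pi\}\le\rho$.

The density $\phi=1+(\mathbf 1_{X>0}-\pi)/\rho$ has mean one and lies in $[0,2]$. So (2.1) gives $\mathrm{ES}(X)\ge\mathbb EX_+/\rho$. Also, $\mathrm{ES}(X)$ is the mean of $X$ on an event of probability $s$, so $\mathrm{ES}(X)\le\mathbb EX_+/s$. Thus $g/\rho\le\bar f_q\le g/s$. ∎

**Remark 2.1 (Elliptical engines).** For an elliptical engine, $\mathrm{ES}(X_m(x))$ is a fixed multiple of $\mathbb EX_m(x)_+$. Rescaling each engine in (2.6) then reproduces the mix exactly. This applies to Gaussian and Student-$t$ laws themselves, but not in general to finite scenario sets simulated from them.

## 3. Sharp lower bounds

A mix of $K$ laws has only $K$ thresholds $\zeta$ in (2.1). We exploit this first through Tverberg's theorem and then through Helly's.

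### 3.1. Long–short portfolios

**Definition 3.1 (General position).** A library is in *general position* if each engine $m$ is uniform on $N\ge2$ loss vectors $\ell_{m1},\dots,\ell_{mN}$, and the $M(N-1)$ differences $\ell_{mj}-\ell_{mN}$, $j<N$, are linearly independent.

This holds almost surely when the scenarios have a joint density and $n\ge M(N-1)$. The windows may even be samples from the same law.

We use Tverberg's (1966) theorem: any family of at least $(r-1)(d+1)+1$ points in $\mathbb R^d$ can be split into $r$ parts whose convex hulls share a point.

**Lemma 3.1 (Balanced groups).** *For any $v_1,\dots,v_M\in\mathbb R^K$, there are $\lambda\in\Delta_M$, $t\in\mathbb R^K$ and a partition of $[M]$ into possibly empty sets $A_1,\dots,A_r$ such that $\sum_{m\in A_k}\lambda_mv_m=t$ for every $k$.*

*Proof.* If $0$ is in the convex hull of the $v_m$, take $A_1=[M]$ and $t=0$. Otherwise some $y$ satisfies $y^\top v_m>0$ for all $m$. The points $v_m/y^\top v_m$ lie in an affine space of dimension $K-1$, and $M\ge(r-1)K+1$. Apply Tverberg's theorem, divide the resulting convex coefficients by $y^\top v_m$, and normalize their total to one. ∎

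Now put

$$s=\frac{\lceil pN\rceil}{N}\in[p,\tfrac12],\qquad c=\frac{N\,s(1-s)}{N-1}.$$

Let $\xi$ be a random $M\times N$ matrix with independent rows, each uniform among the $0/1$ vectors with $Ns$ ones. For any two cells $I$ and $J$,

$$\mathbb P(\xi_I=1,\ \xi_J=0)\le c. \tag{3.1}$$

**Lemma 3.2 (One law on balanced groups).** *Let $(Y_{mj})$ be an integrable random matrix, independent of $\xi$, whose rows sum to zero. Let $v_{mj}$ be a minimizing threshold in (2.1) for $-Y_{mj}$. Suppose that $\lambda\in\Delta_M$, $t\in\mathbb R$ and a partition $A_1,\dots,A_r$ satisfy $\sum_{m\in A_k}\lambda_m\sum_jv_{mj}=t$ for every $k$. Then*

$$\mathbb E\Big[\mathrm{ES}\Big(\sum_{m,j}\lambda_m\xi_{mj}Y_{mj}\,\Big|\,\xi\Big)\Big]\le\max\Big\{\frac{\sigma_r(s)}r,\ c\Big\}\sum_{m,j}\lambda_m\mathrm{ES}(-Y_{mj}). \tag{3.2}$$

*Proof.* *Step 1 (split at the thresholds).* Define

$$U_{mj}=\lambda_m(Y_{mj}+v_{mj})_+,\qquad W_{mj}=\lambda_m(-Y_{mj}-v_{mj})_+ .$$

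Let $U_k$ and $W_k$ be their sums over all cells in the rows of $A_k$. The rows of $Y$ sum to zero, so $U_k-W_k=t$. With $C_k=\min\{U_k,W_k\}$ and $t_\pm=\max\{\pm t,0\}$, we have $U_k=C_k+t_+$ and $W_k=C_k+t_-$. Put $w=\frac1p\sum_k\mathbb EC_k$. By (2.1),

$$\sum_{m,j}\lambda_m\mathrm{ES}(-Y_{mj})=rt+\frac1p\sum_k\mathbb EW_k=rt_++\frac{1-p}{p}\,rt_-+w. \tag{3.3}$$

*Step 2 (remove the thresholds).* Let $S=\sum_{m,j}(\xi_{mj}-s)(U_{mj}-W_{mj})$. Using the zero row sums again,

$$\sum_{m,j}\lambda_m\xi_{mj}Y_{mj}=S-\sum_{m,j}\lambda_m(\xi_{mj}-s)v_{mj}.$$

The last sum depends only on $\xi$ and has mean zero. By cash-additivity and (2.2), the left side of (3.2) is at most $\mathrm{ES}(S)$.

*Step 3 (sample cells).* Given $Y$, and independently of $\xi$, draw cells $I_k$ and $J_k$ from group $k$ with probabilities $U_{mj}/U_k$ and $W_{mj}/W_k$. If a denominator vanishes, the terms containing that cell below have coefficient zero and are omitted. Then $S=\mathbb E[S'\mid Y,\xi]$, where

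$$\begin{aligned}S'&=\sum_k\big[U_k(\xi_{I_k}-s)-W_k(\xi_{J_k}-s)\big]\\&=t_+\sum_k(\xi_{I_k}-s)+t_-\sum_k(s-\xi_{J_k})+\sum_kC_k(\xi_{I_k}-\xi_{J_k}).\end{aligned}$$

If $t>0$, the cells $I_1,\dots,I_r$ lie in different rows, so $\sum_k\xi_{I_k}\sim\mathrm{Bin}(r,s)$. The first term thus has ES equal to $t_+\sigma_r(s)$. The second term is at most $rs\,t_-$ pointwise. By (2.3) and (3.1), the third has ES at most $cw$. Hence

$$\mathrm{ES}(S)\le\mathrm{ES}(S')\le\frac{\sigma_r(s)}r\,rt_++s\,rt_-+cw. \tag{3.4}$$

Finally, $s\le1/2$ and $p\le1/3$ imply $(1-s)(1-p)\ge p$, and so $s\le c(1-p)/p$. Comparing (3.4) with (3.3) term by term proves (3.2). ∎

**Theorem 3.1 (Exact distortion).** *Let the library be in general position, let every $q_m$ be positive, and put $s=\lceil pN\rceil/N$. Then*

$$D_K(f_q)\ \ge\ \min\Big\{\kappa_r(s),\ \frac{N-1}{Ns}\Big\}. \tag{3.5}$$

*Equality holds if $pN$ is an integer or $pN\le1$.*

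*Proof.* For $u\in\mathbb R^{M\times N}$, let $x(u)$ be the minimum-norm solution of

$$q_m\,x^\top(\ell_{mj}-\ell_{mN})=u_{mj}-u_{mN}\qquad(m\in[M],\ j<N).$$

General position guarantees a solution. The map $u\mapsto x(u)$ is linear and vanishes when every row of $u$ is constant. In scenario $j$, the loss $X_m(x(u))$ equals $u_{mj}$ minus the mean of row $m$. Write $e_{mj}$ for the unit matrices and $(\lambda\xi)_{mj}=\lambda_m\xi_{mj}$. Since $1-1/N\ge p$ and $s\ge p$,

$$\bar f_q(x(-e_{mj}))=\frac1N,\qquad \bar f_q(x(\lambda\xi))=1-s\quad(\lambda\in\Delta_M). \tag{3.6}$$

Suppose that $g$, as in (2.4), satisfies $\bar f_q/D\le g\le\bar f_q$. Put $Y^i_{mj}=x(e_{mj})^\top Y^i$. The rows of each matrix $(Y^i_{mj})$ sum to zero, and the first identity in (3.6) gives

$$\sum_i\sum_j\mathrm{ES}(-Y^i_{mj})\le1\qquad\text{for every }m. \tag{3.7}$$

Let $v^i_{mj}$ be a minimizing threshold for $-Y^i_{mj}$. Apply Lemma 3.1 to the vectors $v_m=(\sum_jv^i_{mj})_{i\le K}$. The resulting weights and partition satisfy the hypothesis of Lemma 3.2 *for all $K$ laws at once*. Summing (3.2) over $i$, and using (3.6) and (3.7), we obtain

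$$\frac{1-s}{D}\le\mathbb E\,g(x(\lambda\xi))\le\max\Big\{\frac{\sigma_r(s)}r,\ c\Big\}.$$

This is (3.5). In the two equality cases $s=\max\{p,1/N\}$, so Propositions 2.1 and 2.2 give the reverse inequality. ∎

**Corollary 3.2 (Sharp universal constant).** *Over all dimensions, all libraries of $M$ engines and all weights,*

$$\sup D_K(f_q)=\min\{\kappa_r(p),\ 1/p\}.$$

*In particular, the supremum equals $2$ whenever $M/2\le K<M$.*

*Proof.* Section 2 gives the upper bound. For the lower bound, let $N\to\infty$ in (3.5) and use the continuity of $\sigma_r$. For $r=2$ we have $\mathrm{ES}(\mathrm{Bin}(2,p))=1+p$, so $\kappa_2(p)=2$. ∎

**Remark 3.1 (Decision discrepancy).** On the risk budget $\mathcal X=\{x:\bar f_q(x)\le1\}$,

$$\inf_{g\in\mathcal F_K}d_{\mathcal X}(f_q,g)=1-1/D_K(f_q).$$

To see this, absorb the linear part of $f_q$ into $g$. Put $a=\sup_{\mathcal X}(\bar f_q-g)\ge0$ and $b=\sup_{\mathcal X}(g-\bar f_q)\ge0$. If $a+b<1$, homogeneity gives $(1-a)\bar f_q\le g\le(1+b)\bar f_q$. Hence $1/D_K\ge(1-a)/(1+b)\ge1-a-b$. The reverse inequality follows from Definition 2.1.

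**Remark 3.2 (The mixture law).** Take equal weights in Theorem 3.1, with $M\le(N-1)/(Np)$. The mixture of the centered engines has ES equal to $\bar f_q$ at $x(\xi)$, and equal to $M\bar f_q$ at $x(-e_{11})$. Its distortion is therefore at least $M$, however it is rescaled.

### 3.2. Long-only portfolios

Now let $\mathcal X=\Delta_n$. Here a shock common to all assets can occupy most of the tail, and this removes the obstruction.

**Proposition 3.1 (Exact realization without a return bound).** *On $\Delta_n$, every mix of finite-scenario engines is the ES function of one finitely supported law.*

*Proof.* The mix is polyhedral and sublinear, so $f_q(x)=\max_{l\le P}c_l^\top x$ for some vectors $c_1,\dots,c_P$. Let $b$ be their largest coordinate, and put $p'=\min\{p,(1-p)/P\}$. Give probability $p-p'$ to the loss vector $b\mathbf 1$. Divide the remaining probability equally among the vectors $b\mathbf 1+(p/p')(c_l-b\mathbf 1)$, so that each receives at least $p'$.

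For $x\in\Delta_n$, the tail consists of the first scenario and mass $p'$ of the worst remaining one. Its mean is $b+(f_q(x)-b)=f_q(x)$. ∎

This law can have enormous returns, whereas Fan (2026) bounds engine returns by $\bar R_{\rm eng}$ and deployment returns by $\bar R_0$. Let $\mathcal F_K(\bar R)$ be the set of mixes of $K$ engines with $\|L\|_\infty\le\bar R$ almost surely. Let $\tau_K(q)$ be the sum of the $M-K$ smallest weights.

*The test library.* Put $N=\lfloor1/p\rfloor$, and call the elements of $V=[M]\times[N]$ cells. There is one asset for each $a\in\{0,1\}^V$. Engine $m$ draws $j$ uniformly from $[N]$, and asset $a$ then loses $a_{mj}-\frac12$.

Fix $\theta\in(0,1)$. For $T\subseteq V$, let the portfolio $x^T$ be the product distribution on assets with $a_\nu=1$ for $\nu\in T$ and $a_\nu\sim\mathrm{Bernoulli}(\theta)$ otherwise. Write $T_m$ for the part of $T$ in row $m$. Each scenario has probability at least $p$, so each engine's ES is its largest loss. Therefore

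$$f_q(x^T)=\theta-\tfrac12+(1-\theta)\sum_{m:\,T_m\ne\emptyset}q_m. \tag{3.8}$$

**Lemma 3.3 (Localization).** *Fix $M,K,\bar R_0,\theta$, an integer $Z\ge1$ and $\eta>0$. For all sufficiently small $p$, the following holds for every $g\in\mathcal F_K(\bar R_0)$. There are a set $T^*\subseteq V$ with $Z$ cells in each row, convex functions $G_T:\mathbb R^K\to\mathbb R$, and functions $h_1,\dots,h_M:\mathbb R^K\to\mathbb R$ such that, for all $T\subseteq T^*$,*

$$\big|g(x^T)-\min G_T\big|\le\eta,\qquad \Big\|G_T-G_\emptyset-\sum_m|T_m|\,h_m\Big\|_\infty\le\eta. \tag{3.9}$$

The proof is in Appendix A. We combine the lemma with Helly's (1923) theorem: finitely many convex sets in $\mathbb R^K$ share a point if every $K+1$ of them do.

**Theorem 3.3 (Keeping the heaviest engines is minimax).** *Fix $K<M$ and $0<\bar R_{\rm eng}\le\bar R_0<\infty$.*

*(i) For every $p$, every library bounded by $\bar R_{\rm eng}$ and every $q$, some $g\in\mathcal F_K(\bar R_0)$ satisfies $d_{\mathcal X}(f_q,g)\le2\bar R_{\rm eng}\,\tau_K(q)$.*

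*(ii) For every $\varepsilon\in(0,1)$ and all sufficiently small $p$, there are a library bounded by $\bar R_{\rm eng}$ and a finite set $\mathcal B\subset\mathcal X$ such that*

$$d_{\mathcal B}(f_q,g)\ge2\bar R_{\rm eng}\,(\tau_K(q)-\varepsilon)\qquad\text{for all }q\in\Delta_M,\ g\in\mathcal F_K(\bar R_0).$$

*Proof.* (i) Let $S$ index the $K$ largest weights, and take $g=\sum_{m\in S}q_mf_m$. This is a mix of those $K$ engines, each scaled by $\sum_{m\in S}q_m\le1$. Every omitted $f_m$ takes values in $[-\bar R_{\rm eng},\bar R_{\rm eng}]$.

(ii) Rescale so that $\bar R_{\rm eng}=1/2$. Use the test library with $\theta=\varepsilon/2$ and $\mathcal B=\{x^T:T\subseteq V\}$. We may assume $d_{\mathcal B}(f_q,g)\le1$, so $g$ varies by at most $2$ on $\mathcal B$.

Let $z\ge2$ be an integer, to be chosen in terms of $M$ and $\varepsilon$. Apply Lemma 3.3 with $Z=z+z^2$ and $\eta=1/z$. After subtracting one constant from $g$ and all the $G_T$, we have $0\le\gamma_T:=\min G_T\le3$ for every $T\subseteq T^*$.

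*Step 1 (near monotonicity).* Mark $z$ cells of $T^*$ in each row. For $S\subseteq[M]$, let $T(S)$ be the marked cells in the rows of $S$, and let $\zeta_S$ minimize $G_{T(S)}$. Adding the $z^2$ unmarked cells of row $m$ and using (3.9) gives

$$0\le3+z^2h_m(\zeta_S)+2\eta .$$

Thus $h_m(\zeta_S)\ge-4/z^2$. Removing at most $Mz$ cells and using (3.9) again,

$$G_T(\zeta_S)\le\gamma_{T(S)}+\eta'\quad\text{for all }T\subseteq T(S),\qquad \eta':=\frac{4M+2}{z}. \tag{3.10}$$

*Step 2 (a common threshold).* Let $S^*$ maximize $\gamma_{T(S)}$ over sets with $|S|=K$, and call the maximum $\gamma^*$. Consider the convex sets

$$\mathcal C_0=\{G_\emptyset\le\gamma^*+\eta'\},\qquad \mathcal C_m=\{G_{T(\{m\})}\le3+\eta'\}\quad(m\in[M]).$$

By (3.10), $\zeta_{[M]}$ lies in all of $\mathcal C_1,\dots,\mathcal C_M$. For $|S|=K$, the point $\zeta_S$ lies in $\mathcal C_0$ and in every $\mathcal C_m$ with $m\in S$. So every $K+1$ of the sets meet, and Helly's theorem gives a point $\zeta$ in all of them. Since $G_\emptyset\ge0$, (3.9) yields $h_m(\zeta)\le(3+\eta'+\eta)/z$ for every $m$.

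*Step 3 (two portfolios).* Let $T'\subseteq T^*$ contain one cell from each row. Then

$$\gamma_{T'}\le G_{T'}(\zeta)\le\gamma^*+\eta'+\frac{M(3+\eta'+\eta)}z+\eta .$$

For $z$ large, this and (3.9) give $g(x^{T'})-g(x^{T(S^*)})\le\varepsilon/2$. On the other hand, (3.8) gives

$$f_q(x^{T'})-f_q(x^{T(S^*)})=(1-\theta)\sum_{m\notin S^*}q_m\ge\tau_K(q)-\varepsilon/2 .$$

Subtracting the two inequalities proves the claim. ∎

**Corollary 3.4 (The audit can reduce to engine selection).** *Take the library and audit set of Theorem 3.3(ii) with $K=1$. For every deployment law bounded by $\bar R_0$, with ES function $f_0$, each member of the admissible set $\mathcal Q_\delta=\{q:d_{\mathcal B}(f_q,f_0)\le\delta\}$ satisfies*

$$\max_m q_m\ge1-\varepsilon-\frac{\delta}{2\bar R_{\rm eng}}.$$

*The same holds, for every validation sample, for Fan's empirical set $\widehat{\mathcal Q}_\delta$, with $\delta$ replaced by its tolerance $\delta+2e_T$.*

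*Proof.* Both $f_0$ and the empirical ES function belong to $\mathcal F_1(\bar R_0)$, and $\tau_1(q)=1-\max_mq_m$. ∎

## 4. Numerical values

The figures below are evaluations of the formulas in Section 3.

Table II: The sharp constant of Corollary 3.2.

| $r=\lceil M/K\rceil$ | 2 | 3 | 4 | 10 | large $r$ |
|---|---|---|---|---|---|
| $\alpha=0.95$ | 2 | 2.857 | 3.486 | 5.422 | 20 |
| $\alpha=0.975$ | 2 | 2.927 | 3.723 | 5.407 | 40 |

For ten engines at $\alpha=0.95$, the convolution rule loses a factor of at most $5.43$. The mixture law can lose a factor of $10$.

*Two one-year windows.* Take two 250-day windows in general position on 500 assets, with $\alpha=0.975$ and any positive weights. Then $s=0.028$ and $1.993\le D_1(f_q)\le2$. Every joint law therefore misstates the ES of some long–short portfolio by at least 33% of that portfolio's risk net of the mean.

*A small library.* Three engines with three scenarios each can be in general position on six assets. At $\alpha=0.95$, every mix with positive weights then has $D_1(f_q)=\kappa_3(1/3)=54/47$.

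## 5. Conclusion

Mixing ES engines produces risk functions that no return law has, and each additional engine enlarges the class in high dimension. For long–short portfolios, the worst-case cost of compression is an explicit binomial expression, attained by one of two simple rules. For long-only portfolios with bounded returns, discarding the lightest engines is asymptotically minimax.

Three limitations remain. The formula for an individual library requires $n\ge M(N-1)$, and the sharp constant in smaller dimensions is open. Theorem 3.3 uses exponentially many assets and is asymptotic in $p$, so it gives no numerical bound at conventional tail levels. Finally, our lower bounds concern risk comparisons across portfolios, which is what the audit tests. They do not imply large regret at the optimizer of one fixed mandate.

## Appendix A. Proof of the localization lemma

*Proof of Lemma 3.3.* Write $g$ as in (2.4), with $\|Y^i\|_\infty\le\bar R_0$. All implied constants depend only on $M,K,\bar R_0,\theta,Z$ and $\eta$.

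*Step 1 (orthogonal expansion).* We use the biased Fourier basis (O'Donnell, 2014, Chapter 8). The functions $\chi_I(a)=\prod_{\nu\in I}(a_\nu/\theta-1)$, for $I\subseteq V$, are orthogonal under $x^\emptyset$ and have squared norms at most $\theta^{-|I|}$. Moreover,

$$x^T_a=x^\emptyset_a\prod_{\nu\in T}\frac{a_\nu}\theta=x^\emptyset_a\sum_{I\subseteq T}\chi_I(a).$$

Define the random variables $\hat Y^i_I=\sum_ax^\emptyset_a\chi_I(a)Y^i_a$. The display above and Bessel's inequality give, almost surely,

$$(x^T)^\top Y^i=\sum_{I\subseteq T}\hat Y^i_I,\qquad \sum_{|I|\le MZ}(\hat Y^i_I)^2\le B:=\bar R_0^2\,\theta^{-MZ}. \tag{A.1}$$

Put $\rho=\eta/(2KMZ)$. Let $X^i_\nu=\hat Y^i_{\{\nu\}}$ when this exceeds $\rho$ in absolute value, and let $X^i_\nu=0$ otherwise. For each $i$, at most $B/\rho^2$ of the $X^i_\nu$ are nonzero at any sample point. Define

$$G_T(\zeta)=\sum_{i=1}^K\Big\{\zeta_i+\frac1p\,\mathbb E\Big(\hat Y^i_\emptyset+\sum_{\nu\in T}X^i_\nu-\zeta_i\Big)_+\Big\},\qquad H_\nu=G_{\{\nu\}}-G_\emptyset .$$

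Each $G_T$ is convex. By (2.1), it attains the minimum $\sum_i\mathrm{ES}(\hat Y^i_\emptyset+\sum_{\nu\in T}X^i_\nu)$.

*Step 2 (many similar cells).* Let $\pi_\nu=\sum_i\mathbb P(X^i_\nu\ne0)$. Since $\sum_\nu\pi_\nu\le KB/\rho^2$, at least half of the cells in each row satisfy

$$\pi_\nu\le\frac{2KB}{\rho^2N}=O(p).$$

For these cells, $H_\nu$ is bounded by $O(1)$ and is $O(1)$-Lipschitz. It is also unchanged when each $\zeta_i$ is clipped to $[-2\sqrt B,2\sqrt B]$. By the Arzelà–Ascoli theorem, all such functions are covered by $O(1)$ sup-norm balls of radius $\eta/(2MZ)$.

Consequently there is a constant $c_0>0$, independent of $p$ and $g$, with the following property. Each row $m$ contains a set $V_m$ of at least $c_0N$ cells, and has a function $h_m$, such that

$$\|H_\nu-h_m\|_\infty\le\frac{\eta}{2MZ}\qquad(\nu\in V_m). \tag{A.2}$$

*Step 3 (few interactions).* For small $p$ we have $c_0N\ge Z$. Form $T^*$ by choosing a uniform $Z$-subset of each $V_m$, independently. Any two given cells are both chosen with probability $O(p^2)$. By (A.1) and the bound on the number of nonzero $X^i_\nu$, the quantity

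$$\Xi=\sum_i\Big[\sum_{I\subseteq T^*,\,|I|\ge2}\mathbb E(\hat Y^i_I)^2+\sum_{\nu\ne\nu'\in T^*}\mathbb P(X^i_\nu X^i_{\nu'}\ne0)\Big]$$

has mean $O(p^2)$ over this choice. Fix a $T^*$ with $\Xi=O(p^2)$.

*Step 4 (the two estimates).* Let $T\subseteq T^*$. The terms with $|I|\ge2$ in the expansion (A.1) have total $L^2$ norm $O(p)$. By (2.3) and subadditivity, deleting them changes each ES by $O(\sqrt p)$. Replacing $\hat Y^i_{\{\nu\}}$ by $X^i_\nu$ changes the sum of the $K$ ES values by at most $KMZ\rho=\eta/2$. For small $p$, this proves the first estimate in (3.9).

For each $i$ and every $\zeta_i$, the identity

$$\Big(\hat Y^i_\emptyset+\sum_{\nu\in T}X^i_\nu-\zeta_i\Big)_+-(\hat Y^i_\emptyset-\zeta_i)_+=\sum_{\nu\in T}\Big[(\hat Y^i_\emptyset+X^i_\nu-\zeta_i)_+-(\hat Y^i_\emptyset-\zeta_i)_+\Big]$$

holds whenever at most one $X^i_\nu$ with $\nu\in T$ is nonzero. The complementary event has probability $O(p^2)$, and both sides are $O(1)$ uniformly in $\zeta_i$. Therefore

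$$\Big\|G_T-G_\emptyset-\sum_{\nu\in T}H_\nu\Big\|_\infty=O(p).$$

Together with (A.2), this proves the second estimate for small $p$. ∎
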